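# The Cost of Free Choice in Research Teams

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper bounds the inefficiency of strategic experimentation when $N$ players choose among any number of arbitrarily correlated exponential arms. Good arms yield $g$, bad arms nothing, and a safe arm $s<g$. Trials occur at Poisson times, and losses are measured from $g$. With observable actions, every symmetric equilibrium loses at most $4+(N-1)s/g$ times as much as the planner. If some arm is sure to be good, every symmetric Markov equilibrium loses at least $Ns/g$ times as much, in the limit of patient players and hard problems. With conclusive trials, the constant 4 cannot be lowered, and no polynomial-time planner can guarantee a smaller one unless P = NP. The upper bound extends to regular symmetric Markov equilibria of the standard flow model. With hidden actions, a related bound on discounted delay holds for all Nash equilibria, even if abilities differ.

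Keywords: Strategic Experimentation, Correlated Bandits, Free-Riding, Direction of Research, Price of Anarchy.

JEL Classification Numbers: C73, D83, O32.

## 1 Introduction

Suppose several laboratories are looking for a compound that blocks a certain infection. Each decides which candidate to test, or whether to do routine work instead, and a successful compound can be adopted by all. Some candidates rest on the same biological hypothesis, others on incompatible ones, and still others would work under several. Two things can now go wrong. A laboratory may leave the testing to its partners. It may also test the candidate with the best immediate prospects when a different order of tests would serve the group better. How much is lost by letting the laboratories choose?

Klein (2013) showed that the answer can be nothing at all. With two players and two hypotheses, exactly one of which is true, the efficient policy is a Markov equilibrium once the stakes $g/s$ are high enough. In that setting, however, the more plausible hypothesis is also the one the planner prefers to test, so there is no conflict over the direction of research. In general there is such a conflict, and the planner's own problem is NP-hard.

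I show that the cost of free choice can nevertheless be located within a narrow range, for any number of hypotheses and any prior over which of them are true. I retain the assumptions that breakthroughs are conclusive and that all good arms are equally good. Players carry out trials at Poisson times; the usual flow model corresponds to the limit of frequent, weak trials. Let $u$ be the equilibrium payoff per player and $u^*$ the planner's. The main result is that, with observable actions, every symmetric equilibrium satisfies

$$g-u\;\le\;\Big[4+(N-1)\frac sg\Big]\,(g-u^*).\tag{1}$$

The constant pays for misdirection and the second term for free-riding. Neither depends on the number of hypotheses, the prior or the discount rate. In particular, stakes of $g/s\ge N-1$ hold the loss to five times the unavoidable one, whatever the problem.

Both terms are needed. Suppose some arm is sure to be good, though it is not known which, and let the players become patient. In every symmetric Markov equilibrium, the ratio of losses is then asymptotically at least $Ns/g-N/d$, where $d$ measures how long a lone player would have to search. On *every* hard problem of this kind, the ratio is therefore $Ns/g$ up to an additive error of at most 4. When a single trial settles a hypothesis, moreover, there are problems on which the ratio for large teams is arbitrarily close to 4, even if $s=0$.

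I also consider two variants of the game. In the flow model, (1) holds for every symmetric Markov equilibrium whose payoff function is locally Lipschitz and solves the Bellman equation almost everywhere. If some arm is sure to be good and the stakes are at least the number of hypotheses, $2N$ players in such an equilibrium earn as much per head as $N$ optimally directed ones, up to their share of a single lump sum. If actions are hidden, symmetry can be dropped altogether. The discounted delay in every Nash equilibrium is at most $4\big(1+\sum_i s_i/(g_i-s_i)\big)$ times the least feasible delay, however abilities are distributed over players and hypotheses.

Section 2 discusses earlier work, and Section 3 sets up the game. Sections 4 and 5 treat the planner and the equilibria, Sections 6 and 7 the two variants. Section 8 concludes. Auxiliary results and proofs are collected in the Appendix.

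## 2 Related Literature

Bolton & Harris (1999) and Keller et al. (2005) established the inefficiency of Markov equilibria with one risky arm. Hörner et al. (2022) characterize the best and worst equilibrium payoffs with frequent actions, again for one risky arm. Klein & Rady (2011) assign rival hypotheses to different players. Chatterjee & Evans (2004) let players choose among them in a winner-take-all race, and Klein (2013) does so with purely informational externalities. Section 7 adopts the hidden actions of Bonatti & Hörner (2011) and allows the unequal learning abilities that Klein (2013) proposes for future study. I know of no earlier bound of the form (1) for these games.

The constant 4 comes from min-sum set cover, the problem of ordering a family of sets so as to minimize the average time at which an element is first covered. The greedy order is within a factor of 4 of the optimum (Bar-Noy et al., 1998; Feige et al., 2004), and this analysis is tight (Bar-Noy et al., 1999). Feige et al. (2004) prove that achieving any factor $4-\varepsilon$ is NP-hard. Streeter & Golovin (2008) extend the greedy bound to submodular objectives, which covers the waiting time with noisy trials. These results do not yield (1). Equilibrium play is forward-looking, and with noisy trials the loss can be an arbitrarily small part of the waiting time. Nor is there a safe arm in these problems.

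Two further ideas are borrowed. In a symmetric Markov equilibrium, the team acts like a sophisticated present-biased agent who overweights current costs by a factor of $N$. Kleinberg et al. (2016) show that such an agent's cost ratio in a path problem is at most $N$, and that this is tight. Lemma A.1 refines their induction. Inserting a test into a given schedule, as in Section 7, is the device behind the local-search bounds of Munagala et al. (2005) and Hellerstein et al. (2022). There it is applied to a common objective, and here to a single player's payoff.

Korman & Rodeh (2018) bound the price of anarchy of searching disjoint boxes under designed rewards. The comparison of $2N$ free players with $N$ directed ones is in the spirit of Bulow & Klemperer (1996) and Roughgarden & Tardos (2002).

## 3 The Model

There are $N$ players, a safe arm $0$ and risky arms $1,\dots,n$. The state $\theta\subseteq\{1,\dots,n\}$ is the set of good arms. It is drawn from an arbitrary common prior $\pi$, which may put weight on $\theta=\emptyset$. The parameters are $g>s\ge0$, an arrival rate $\lambda>0$, a discount rate $r>0$ and a trial strength $\gamma\in(0,1]$. I write $\sigma:=s/g$ and $h:=g/\lambda$.

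Each player receives *turns* according to an independent Poisson process of rate $\lambda/\gamma$. At each turn he picks an arm. A good arm pays $h$ with probability $\gamma$, a bad arm never pays, and the safe arm pays $\sigma\gamma h$. Thus a good arm produces lump sums at rate $\lambda$, and the three kinds of arm yield $g$, $0$ and $s$ per unit of time. Trials are *conclusive* if $\gamma=1$. Payoffs are expected discounted sums, multiplied by $r$.

Turns, choices and outcomes are public. The first lump sum from a risky arm is the *breakthrough*. After it, each player secures the highest possible payoff $g$ by using that arm, so only play before the breakthrough matters.

A perfect Bayesian equilibrium is *symmetric* if all players have the same continuation payoff at the outset and after every completed turn, on or off the path. Such an equilibrium may be mixed and history-dependent. A *symmetric Markov equilibrium* is one in which all players use the same map from posteriors to lotteries over arms.

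It is convenient not to normalize beliefs. Let $q(\theta)$ be the probability that the state is $\theta$ and all trials so far have failed. Write $|q|:=\sum_\theta q(\theta)$ and $q[a]:=\sum_{\theta\ni a}q(\theta)$. Put $m_0(\theta):=\sigma$, and $m_a(\theta):=\mathbf 1\{a\in\theta\}$ for risky $a$. The current loss from arm $a$ is

$$c_a(q):=\sum_\theta q(\theta)\,(1-m_a(\theta)).$$

Arm $a$ is *myopically optimal* if $c_a(q)=\underline c(q):=\min_b c_b(q)$. A turn on arm $a$ without a breakthrough changes $q$ into $q^a$, where $q^a(\theta):=q(\theta)(1-\gamma\mathbf 1\{a\in\theta\})$. In particular, $q^0=q$.

The expected discount factor between consecutive turns of the team is $\beta:=N\lambda/(N\lambda+\gamma r)$. I define the *loss* $\ell$ associated with an average payoff $u$ by

$$g-u=g(1-\beta)\,\ell .$$

Ratios of losses are thus the ratios that appear in (1).

## 4 The Planner's Problem

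The planner maximizes the average payoff. Number the team's turns $t=0,1,\dots$. A *plan* $\mathbf a=(a_0,a_1,\dots)$ lists the arms to be used until the breakthrough. Its loss is

$$\ell(\mathbf a)=\sum_{t\ge0}\beta^t c_{a_t}(q_t),\qquad q_0=\pi,\quad q_{t+1}=q_t^{a_t}.$$

By standard dynamic programming, some plan is optimal. I denote its loss by $\ell^*$ and its payoff by $u^*$.

Rather than solve this problem, I show that a good plan remains fairly good when it is interrupted by myopic trials. Call $\mathbf a$ an *interruption* of the plan $\mathbf b$ if each turn of $\mathbf a$ is of one of two kinds. At a *free* turn, it uses a risky arm that is myopically optimal. At a *scheduled* turn, it uses the first entry of $\mathbf b$ not yet used at a scheduled turn. Either kind may occur any number of times, in any order.

**Proposition 4.1 (Interrupted Plans)** *For all $\beta\in(0,1)$ and $\gamma\in(0,1]$, every interruption $\mathbf a$ of a plan $\mathbf b$ satisfies $\ell(\mathbf a)\le4\,\ell(\mathbf b)$.*

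PROOF: See Appendix B. ∎

The proof compares each free trial with a queue of entries of $\mathbf b$ that are still waiting to be used. Free turns lengthen the queue at half speed, while scheduled turns shorten it.

The next result, a direct consequence of Feige et al. (2004), puts the factor 4 in perspective. If $\gamma=1$ and $s=0$, there is no point in playing safe or repeating a trial, so the planner merely has to order the risky arms.

**Proposition 4.2 (Limits to Planning)** *Let $\gamma=1$, $s=0$ and $\varepsilon\in(0,1)$. Unless P = NP, no algorithm finds an order with loss at most $(4-\varepsilon)\ell^*$ for every $\beta$ and every prior (given as a list of states and probabilities) in polynomial time.*

PROOF: Take a min-sum set cover instance with $n$ sets. Draw an element uniformly, and let $\theta$ consist of the sets containing it. An order with average cover time $M$ has a loss between $\beta^n(M-1)$ and $M-1$. With $\beta=1-\varepsilon/(8n)$, the algorithm would deliver $M-1\le(4-\varepsilon/2)(M^*-1)$, where $M^*$ is the optimal cover time. Hence $M\le(4-\varepsilon/2)M^*$, which is NP-hard to achieve. ∎

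## 5 Equilibria of the Non-Cooperative Game

The player whose turn it is bears the whole current loss, but in a symmetric equilibrium he bears only one $N$-th of all future losses. This suggests that the team could lose $N$ times as much as the planner. The main result says that only the fraction $s/g$ of this factor can materialize, apart from a constant.

**Proposition 5.1 (The Cost of Free Choice)** *For all $N$, $n$, $\pi$, $r$, $\lambda$, $\gamma\in(0,1]$ and $g>s\ge0$, a symmetric Markov equilibrium exists, and every symmetric equilibrium satisfies*

$$g-u\le\Big[4+(N-1)\frac sg\Big](g-u^*).$$

PROOF: See Appendix B. ∎

The argument never computes an equilibrium. A player passes up a myopically optimal arm only if this improves the common continuation payoff, and his partners then gain as well. More generally, the equilibrium does at least as well as any plan, once that plan is charged $N-1$ times each myopic sacrifice it makes (Lemma A.1).

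It remains to find a plan with a small loss and small sacrifices. The planner's plan may call for large sacrifices, while myopic play may get stuck on the safe arm. I therefore use a myopically optimal risky arm whenever there is one, and the planner's next arm otherwise. By Proposition 4.1, this loses at most $4\ell^*$. Sacrifices now arise only relative to the safe arm, and they add up to at most $\sigma\ell^*$.

For the converse, suppose $\pi(\emptyset)=0$. Define the *difficulty* $d$ by letting $d/\lambda$ be the least expected time in which a lone player can obtain a breakthrough. With $n$ equally likely and mutually exclusive hypotheses, for instance, a trial lowers $|q|$ by at most $\gamma/n$, so that $d\ge n/2$.

**Proposition 5.2 (Both Terms Are Needed)**

*(i) Fix $N$, $\lambda$, $\gamma$, $g$, $s$ and a prior with $\pi(\emptyset)=0$ under which no single arm is certain to be good. For any selection of symmetric Markov equilibria,*

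$$\liminf_{r\downarrow0}\ \frac{g-u}{g-u^*}\ \ge\ \frac{Ns}{g}-\frac Nd .$$

*(ii) Let $\gamma=1$, and fix $r$, $\lambda$ and $\varepsilon>0$. There are $n$, $\pi$ and $N_0$ such that every symmetric equilibrium has $g-u\ge(4-\varepsilon)(g-u^*)$, with $u^*<g$, whenever $N\ge N_0$ and $g\ge2ns$.*

PROOF: See Appendix B. ∎

For given $N$, $g/s$ and $\gamma$, the supremum of the loss ratio over priors, discount rates and symmetric equilibria thus lies between $Ns/g$ and $4+(N-1)s/g$. For $\gamma=1$, it converges to exactly 4 as $N\to\infty$ and $Ns/g\to0$.

These results say what high stakes mean in a general team: high relative to the number of players. If $Ns/g$ is small, free choice comes with essentially the best worst-case guarantee that a polynomial-time director could offer, unless P = NP. If $Ns/g$ is large, the problem is hard and players are patient, every symmetric Markov equilibrium is far from efficient.

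## 6 Flow Experimentation

Now let each player divide a unit flow of resources among the arms, as in Klein (2013). A share $k_a$ on a good arm produces lump sums $h$ at rate $\lambda k_a$, and a share $k_0$ on the safe arm yields $k_0s$. For a symmetric Markov profile $k$ with payoff function $u$, define

$$L(q):=|q|\Big(1-\frac{u(q/|q|)}g\Big),\qquad D_aL(q):=\sum_{\theta\ni a}q(\theta)\frac{\partial L}{\partial q(\theta)},\qquad D_0L:=0,$$

for strictly positive vectors $q$ on the support of $\pi$. A player's Bellman equation reads

$$rL+(N-1)\lambda\sum_a k_aD_aL=\min_b\,\{r\,c_b-\lambda D_bL\}.\tag{2}$$

I call a symmetric Markov equilibrium *regular* if $L$ is locally Lipschitz and, at almost every $q$, equation (2) holds with $k$ supported on the minimizers. The symmetric efficient equilibrium of Klein's baseline model is an example. I do not establish the existence of regular equilibria in general. Subscripts on payoffs indicate team size.

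**Proposition 6.1 (Flow Experimentation)**

*(i) Every regular symmetric Markov equilibrium satisfies (1).*

*(ii) If $\pi(\emptyset)=0$ and $g\ge ns$, every regular symmetric Markov equilibrium with $2N$ players satisfies*

$$u_{2N}\ \ge\ \frac{r+2N\lambda}{2(r+N\lambda)}\,u_N^*\ \ge\ u_N^*-\frac{rh}{2N}.$$

PROOF: See Appendix B. ∎

To interpret (ii), let $\tau$ be the time of the breakthrough. A team of $N$ that never plays safe earns

$$\Big(g+\frac{rh}N\Big)\,\mathrm E\,e^{-r\tau}\tag{3}$$

per head. The factor in (ii) therefore only reflects that the first lump sum is spread over twice as many players. If the equilibrium does not use the safe arm, (ii) says that $2N$ free players achieve a value of $\mathrm E\,e^{-r\tau}$ at least as high as any direction of $N$ players could. A sponsor who cares only about the discovery would then gain at least as much from doubling the team as from directing it.

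## 7 Hidden Actions and Unequal Abilities

I return to Poisson turns with $\gamma\in(0,1]$, but now let turns and choices be private. Only the breakthrough is public. Player $i$ has his own parameters $\lambda_i>0$ and $g_i>s_i\ge0$, with $\sigma_i:=s_i/g_i$ and $h_i:=g_i/\lambda_i$. His turns arrive at rate $\lambda_i/\gamma$.

The state $\theta$ belongs to an arbitrary finite set. Player $i$'s trial of arm $a$ succeeds, and pays $h_i$, with probability $\gamma\lambda_{ia}(\theta)/\lambda_i$. The abilities $\lambda_{ia}(\theta)\in[0,\lambda_i]$ are arbitrary. The safe arm pays $\sigma_i\gamma h_i$ per turn and has $\lambda_{i0}=0$. I assume that a successful method can be copied by all, so that each player $i$ earns $g_i$ from the breakthrough on. Delay is measured by $1-\mathrm E\,e^{-r\tau}$.

**Proposition 7.1 (Hidden Actions)** *A Nash equilibrium exists. Let $\tau$ be the breakthrough time in any Nash equilibrium, and $\tau^*$ that under any policy of a planner who observes and controls all turns. Then*

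$$1-\mathrm E\,e^{-r\tau}\ \le\ 4\Big(1+\sum_{i=1}^N\frac{s_i}{g_i-s_i}\Big)\big(1-\mathrm E\,e^{-r\tau^*}\big).$$

PROOF: See Appendix B. ∎

A player can secretly insert a few trials of any arm and postpone the rest of his program. Apart from forgone safe payoffs, the postponement hurts him only if he would have made the discovery himself. The probabilities of these events sum to at most one across players, which is why team size enters only through the safe arms. Whatever pattern of specialization an equilibrium produces, it raises the delay by a factor of at most about 4 when the stakes are high.

## 8 Conclusion

In symmetric equilibria with observable actions, misdirection and free-riding together multiply the planner's loss by at most $4+(N-1)s/g$. The advantage of high stakes found by Klein (2013) thus survives, in approximate form, for any number of hypotheses and any relation among them.

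Three questions remain open. The constant 4 has been shown to be sharp only for conclusive trials, and Proposition 6.1(ii) suggests that it is smaller in the flow model. Asymmetric equilibria are covered only when actions are hidden; with observable actions, a deviator could be punished by being denied the chance to make the discovery. Finally, I have assumed throughout that the value of a discovery does not depend on the arm that produced it.

## Appendix

## A Auxiliary Results

Define the penalized losses

$$\hat c_a:=c_a+(N-1)(c_a-\underline c),\qquad \hat\ell(\mathbf a):=\sum_{t\ge0}\beta^t\hat c_{a_t}(q_t).$$

**Lemma A.1** *The loss in any symmetric equilibrium is at most $\hat\ell(\mathbf a)$, for every plan $\mathbf a$.*

PROOF: Let $\bar\ell(q)$ be $|q|$ times the supremum of the loss over symmetric equilibria with prior $q/|q|$, and let $\bar\ell(0)=0$. Then $0\le\bar\ell(q)\le|q|/(1-\beta)$.

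Consider the first turn in such an equilibrium. Let $\ell_b\le\bar\ell(q^b)$ be the continuation loss if the mover picks $b$ and there is no breakthrough, weighted by $|q^b|$. By symmetry, the mover minimizes $c_b+\beta\ell_b/N$. Any arm $a$ that he uses therefore satisfies

$$Nc_a(q)+\beta\ell_a\le Nc_b(q)+\beta\ell_b\quad\text{for all }b.\tag{A.1}$$

Subtracting $(N-1)c_a\ge(N-1)\underline c$ gives $c_a+\beta\ell_a\le\hat c_b+\beta\bar\ell(q^b)$. The equilibrium loss, weighted by $|q|$, is an average of the left-hand side over the date of the turn, the mover and his choice. Hence $\bar\ell(q)\le\hat c_b(q)+\beta\bar\ell(q^b)$ for all $b$. Iterating along $\mathbf a$ proves the claim. ∎

**Lemma A.2** *For all $\beta\in(0,1)$, $\gamma\in(0,1]$ and every plan $\mathbf b$, some plan $\mathbf a$ satisfies $\hat\ell(\mathbf a)\le[4+(N-1)\sigma]\,\ell(\mathbf b)$.*

PROOF: Let $\mathbf a$ be the interruption of $\mathbf b$ that takes a free turn whenever some risky arm is myopically optimal. Proposition 4.1 gives $\ell(\mathbf a)\le4\ell(\mathbf b)$, and free turns carry no penalty.

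Suppose turn $t$ is scheduled and uses $b_v$. Then $t\ge v$, and $q_t\le q'_v$ state by state, where $(q'_v)$ is the belief path of $\mathbf b$. The safe arm is myopically optimal, so $\underline c(q_t)=(1-\sigma)|q_t|\ge(1-\sigma)c_{b_v}(q_t)$. Thus

$$\beta^t\big[c_{b_v}(q_t)-\underline c(q_t)\big]\le\sigma\beta^vc_{b_v}(q'_v).$$

Each $v$ occurs at most once, so the penalties sum to at most $(N-1)\sigma\ell(\mathbf b)$. ∎

In the game of Section 7, I replace discounting by termination at an independent exponential time $\zeta$ of rate $r$. Let $T:=\min\{\tau,\zeta\}$, so that $r\,\mathrm ET=1-\mathrm Ee^{-r\tau}$. Let $I$ be the discoverer if $\tau<\zeta$, and $I=0$ otherwise.

**Lemma A.3** *In any Nash equilibrium of the game of Section 7, for all $i$, $a$ and $t\ge0$,*

$$\mathrm E\big[\lambda_{ia}(\theta)(T-t)^+\big]\le(2-\gamma)\Big[\Pr(T>t,\,I=i)+\frac{\sigma_i}{1-\sigma_i}\Pr(T>t)\Big].$$

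PROOF: The claim is trivial for $a=0$, so let $a$ be risky, and write $\sigma$ for $\sigma_i$. Consider the following deviation. From his first turn after $t$, player $i$ uses arm $a$, and he stops doing so with probability $\gamma$ after each failure. He then carries out, in order, the choices his original strategy prescribed for his first, second, and later turns after $t$. This is feasible because choices are only postponed, and the others do not observe it.

Condition on $T>t$, on $\theta$ and $\zeta$, on player $i$'s turn dates and original randomization, and on the date at which another player would first succeed. Let $M$ be the number of his turns after $t$ that precede both this date and $\zeta$. His $k$-th prescribed choice after $t$ has a success probability $p_k\le\gamma$. In units of $h_i$, it falls short of the post-breakthrough payoff by $e_k=\gamma-p_k$ if it is risky. If it is safe, $e_k=\gamma(1-\sigma)$ and $p_k=0$. Put

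$$P_m:=\prod_{k\le m}(1-p_k),\qquad R_m:=\sum_{k\le m}P_{k-1}e_k,\qquad V_m:=R_m+1-(1-\sigma)P_m .$$

His expected shortfall after $t$ is $R_M$. Moreover, $V_0=\sigma$ and

$$V_m-V_{m-1}=P_{m-1}\big[e_m+(1-\sigma)p_m\big]\ \ge\ y_m:=\gamma(1-\sigma)P_{m-1}.\tag{A.2}$$

Let $\alpha:=\gamma\lambda_{ia}(\theta)/\lambda_i$. Under the deviation, the shortfall is $R'_M$, where $R'_0=0$ and

$$R'_m=\gamma-\alpha+(1-\alpha)\big[\gamma R_{m-1}+(1-\gamma)R'_{m-1}\big].$$

Set $\kappa:=\alpha/(\gamma+\alpha-\gamma\alpha)$. Then $(1-\alpha)[\gamma+(1-\gamma)(1-\kappa)]=1-\kappa$, and

$$\frac{\alpha}{\gamma(2-\gamma)}\le\kappa\le\frac\alpha\gamma .$$

I claim that $R'_m\le(1-\kappa)V_m$. This holds at $m=0$. If it holds at $m-1$, substituting for $R_{m-1}$ in the recursion yields

$$R'_m\le(1-\kappa)V_{m-1}-\alpha(1-\gamma)+(1-\alpha)y_m .$$

Since $(\kappa-\alpha)y_m\le(\alpha/\gamma-\alpha)\gamma=\alpha(1-\gamma)$, the right-hand side is at most $(1-\kappa)(V_{m-1}+y_m)$. The claim follows from (A.2).

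The deviation is unprofitable, so $\mathrm E[R_M;T>t]\le\mathrm E[(1-\kappa)V_M;T>t]$. Rearranging,

$$\mathrm E[\kappa V_M;T>t]\le\mathrm E[V_M-R_M;T>t]=\sigma\Pr(T>t)+(1-\sigma)\Pr(T>t,I=i).$$

By (A.2), $V_M\ge\gamma(1-\sigma)\sum_{m\le M}P_{m-1}$. The sum is the conditionally expected number of player $i$'s turns in $(t,T]$. As turns arrive at rate $\lambda_i/\gamma$,

$$\mathrm E[V_M;T>t\mid\theta]\ge(1-\sigma)\lambda_i\,\mathrm E[(T-t)^+\mid\theta].$$

Finally, $\kappa$ depends only on $\theta$, and $\kappa\lambda_i\ge\lambda_{ia}(\theta)/(2-\gamma)$. ∎

## B Proofs

### Proof of Proposition 4.1

Let $v_t$ be the number of scheduled turns before turn $t$. Define a random pointer $w_t$, independent of $\theta$, with $w_0=0$. After a free turn, it rises by one with probability $\frac12$ and otherwise stays put. After a scheduled turn, $w_{t+1}=\max\{w_t,v_{t+1}\}$. Thus $v_t\le w_t\le t$. The pointer is an accounting device and does not affect the plan.

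Fix $\theta$ and a turn $t$, and drop the time index from $v$ and $w$. Let $x:=1-\gamma$, with $0^0=1$. The word "good" refers to risky arms only. Define:

- $A$, the number of good entries among $a_0,\dots,a_{t-1}$, and $S:=x^A$, so that $q_t(\theta)=\pi(\theta)S$;
- $B$, the number of good entries among $b_0,\dots,b_{w-1}$;
- $C$, the number of good entries among $b_v,\dots,b_{w-1}$;
- $D:=\sum_{j=v}^{w-1}(1-m_{b_j})$ and $\mu:=m_{b_w}$;
- $e_w:=x^B(1-\mu)$, the loss of plan $\mathbf b$ at its turn $w$ in state $\theta$.

Plan $\mathbf a$ has already used $b_0,\dots,b_{v-1}$, so $B\le A+C$. At a free turn, set

$$X_t:=S\Big[(1+\gamma)(m_{a_t}-\mu)+2\gamma\sum_{j=v}^{w-1}(m_{a_t}-m_{b_j})\Big].$$

At a scheduled turn, set $X_t:=0$. Myopic optimality implies that $\sum_\theta\pi(\theta)X_t\ge0$ for every value of the pointer.

Let $H(A,B):=\sum_{k=A}^{B-1}(x^k-x^B)$, which is nonnegative and vanishes if $A\ge B$. Direct calculation gives

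$$\begin{aligned}
H(A,B)-H(A+1,B)&=(x^A-x^B)^+,\\
H(A+1,B+1)&=xH(A,B),\\
H(A,B+1)-H(A,B)&=\gamma(B+1-A)^+x^B\le\gamma(C+1)S.
\end{aligned}\tag{B.1}$$

Define the potential $\Phi_t:=2SD+2H(A,B)$, so that $\Phi_0=0$ and $\Phi_t\ge0$. I claim that, with $\mathrm E_t$ denoting the expectation over the pointer's next move,

$$S(1-m_{a_t})+X_t+\mathrm E_t\Phi_{t+1}-\Phi_t\ \le\ 4e_w\,\mathrm E_t[w_{t+1}-w_t].\tag{B.2}$$

Write $\Delta H$ for the change in $H$. At free turns, the right-hand side of (B.2) equals $2e_w$.

*Free turn, $a_t$ bad.* Here $X_t\le-S[(1+\gamma)\mu+2\gamma C]$, and $2SD$ rises by $S(1-\mu)$ in expectation. The left-hand side of (B.2) is at most

$$S\big[2(1-\mu)-\gamma\mu-2\gamma C\big]+2\mathrm E_t\Delta H .$$

If $b_w$ is good, then $\mu=1$ and $2\mathrm E_t\Delta H\le\gamma(C+1)S$ by (B.1), so this expression is nonpositive. If $b_w$ is bad or safe, then $\Delta H=0$. By Bernoulli's inequality, the expression is then at most

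$$2(1-\mu)S(1-\gamma C)\le2(1-\mu)x^{A+C}\le2e_w .$$

*Free turn, $a_t$ good.* Here $X_t=S[(1+\gamma)(1-\mu)+2\gamma D]$, and the expected change in $2SD$ is $(1-\gamma)S(1-\mu)-2\gamma SD$. The left-hand side of (B.2) equals

$$2S(1-\mu)+2\mathrm E_t\Delta H .$$

If $b_w$ is good, then $\mu=1$, and $\Delta H\le0$ whether or not the pointer moves. Otherwise $\Delta H=-(x^A-x^B)^+$, and the expression is at most $2(1-\mu)x^B=2e_w$.

*Scheduled turn, $v<w$.* The pointer stays put, $D$ falls by $1-m_{b_v}$, and neither $S$ nor $H$ rises. Thus $\Phi$ falls by at least $2S(1-m_{a_t})$, and the left-hand side of (B.2) is nonpositive.

*Scheduled turn, $v=w$.* We have $D=0$ and $A\ge B$ both before and after the turn, so $\Phi$ remains zero. The current loss is $S(1-\mu)\le e_w$, and the pointer rises by one.

This proves (B.2). Multiply it by $\beta^t$, take expectations over $\theta$ and the pointer, and sum over $t\le\bar t$. The terms in $X_t$ are nonnegative. So is the contribution of the potential, which equals

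$$\beta^{\bar t}\,\mathrm E\Phi_{\bar t+1}+\sum_{t=1}^{\bar t}(\beta^{t-1}-\beta^t)\,\mathrm E\Phi_t .$$

The pointer leaves each value $w$ at most once, and does so at a turn $t\ge w$. The right-hand sides therefore sum to at most $4\sum_w\beta^w\sum_\theta\pi(\theta)e_w=4\ell(\mathbf b)$. Letting $\bar t\to\infty$ completes the proof. ∎

### Proof of Proposition 5.1

The inequality follows from Lemmas A.1 and A.2, with $\mathbf b$ an optimal plan.

For existence, note that only countably many posteriors can be reached before a breakthrough. Markov strategies $k$ thus form a countable product of simplices. Let $\ell^k(q)$ be the loss from $q/|q|$, weighted by $|q|$, when all players use $k$. By discounting, it is continuous in $k$. Map $k$ to the set of strategies that, at each posterior $p$, use only minimizers of $Nc_a(p)+\beta\ell^k(p^a)$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point (Glicksberg, 1952). By the one-shot deviation principle, the fixed point is an equilibrium. ∎

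### Proof of Proposition 5.2

**Part (i).** Let $K^*=d/\gamma$ be the least expected number of trials needed for a breakthrough. Cycling through the risky arms takes at most $n/\gamma$ trials in expectation from any reachable belief. Hence $K^*$ is finite, and $0<\ell^*\le K^*$.

Fix a symmetric Markov equilibrium, with weighted loss $\ell(q)$. Drawing its lotteries along the history without a breakthrough produces a random plan $(a_t)$, whose expected loss is $\ell(\pi)$. (If $q_t=0$, let $a_t=0$.) Playing safe leaves the state unchanged. At a risky turn, (A.1) with $b=0$ therefore gives

$$\beta\big[\ell(q_t)-\ell(q_{t+1})\big]\ge N\big(\sigma|q_t|-q_t[a_t]\big).$$

At a safe turn, the left-hand side is zero. A risky turn lowers $|q|$ by $\gamma q_t[a_t]$, so these terms $q_t[a_t]$ sum to at most $1/\gamma$. With $K:=\sum_{t:\,a_t\ne0}|q_t|$, summation yields

$$\ell(\pi)\ge N(\sigma K-1/\gamma).\tag{B.3}$$

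Let $P:=\lim_t|q_t|$. One way to search is to use the risky entries among the first $t$ turns and then cycle through the arms. Letting $t\to\infty$ shows that $K^*\le K+nP/\gamma$.

The realized plan loses at least $(1-\sigma)P/(1-\beta)-1/\gamma$. On the other hand, $\ell(\pi)\le(N+3)K^*$ by Proposition 5.1. Hence $\mathrm EP\to0$ as $r\downarrow0$. Taking expectations in (B.3), we obtain $\liminf\ell(\pi)\ge N(\sigma K^*-1/\gamma)$. The claim follows because $\ell(\pi)/\ell^*\ge\ell(\pi)/K^*$.

**Part (ii).** The construction follows the pattern of the known worst cases for greedy covering (Bar-Noy et al., 1999). For $y\in[0,\frac12]$, let

$$F(y):=\sum_{j\ge1}\min\Big\{y,\frac1{j(j+1)}\Big\}.$$

This function is continuous and strictly increasing, with $F(\frac12)=1$. It exceeds $y$ for $y>0$, and $F(y)\sim2\sqrt y$ as $y\downarrow0$. Define $y_0=\frac12$ and $F(y_{t+1})=F(y_t)-y_t$, and write $F_t:=F(y_t)$. Then $y_t\downarrow0$ and

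$$\frac1{F_{t+1}}-\frac1{F_t}=\frac{y_t}{F_tF_{t+1}}\to\frac14 .$$

Thus $F_t\sim4/t$ and $y_t\sim4/t^2$. Take $m$ large enough that $y_m>1/m^2$.

Consider the points $(j,y)$ with $j\in\{1,\dots,m\}$ and $0<y\le1/(j(j+1))$, weighted by length. There are $n=2m$ risky arms. *Row* $j$ is good at the points with first coordinate $j$. *Layer* $t\in\{0,\dots,m-1\}$ is good at the points with $y_{t+1}<y\le y_t$, which have total weight $y_t$. For each layer, add a state of weight $m^{-3}$ in which that layer is the only good arm. The prior is proportional to these weights; I omit the normalization, which cancels from ratios.

Testing first the rows and then the layers shows that $\ell^*\le\ln(m+1)+2/m$. Any plan that begins with the layers, in order, loses at least

$$\beta^m\sum_{t=1}^m\Big(F_t-\frac1{m+1}\Big).$$

The sum is asymptotic to $4\ln m$. Fix $m$ such that it exceeds $4-\varepsilon/2$ times the bound on $\ell^*$. Since $\beta\to1$ as $N\to\infty$, it remains to show that every symmetric equilibrium of a large team begins with the layers.

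Suppose layers $0,\dots,t-1$ have failed. Layer $t$ has weight $y_t+m^{-3}$, later layers have less, and each row has at most $y_t$. The most likely arm has posterior probability at least $1/n$, whereas $\sigma\le1/(2n)$. Layer $t$ is thus the unique myopic optimum, by a margin $\eta>0$ that can be chosen independently of $t<m$, $N$ and $\sigma$.

At every reachable belief, always testing a most likely arm is myopically optimal and ends the search within $n$ trials. Lemma A.1 therefore gives $\bar\ell(q)\le n|q|\le 2n$. By (A.1), the mover must choose layer $t$ as soon as $N\eta>2n$. ∎

### Proof of Proposition 6.1

Let $\nu$ be the minimum in (2). As $k$ is supported on the minimizers, $\lambda\sum_ak_aD_aL=r\sum_ak_ac_a-\nu$. Hence $rL=N\nu-(N-1)r\sum_ak_ac_a$, and so, for every arm $b$,

$$rL+N\lambda D_bL\le r\hat c_b\quad\text{almost everywhere.}$$

In the coordinates $\ln q(\theta)$, the operator $D_b$ has constant coefficients. Since $L$ is locally Lipschitz, the inequality holds everywhere for mollifications of $L$ and $\hat c_b$ in these coordinates. Take any measurable control $k(t)$, with beliefs

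$$q_t(\theta)=\pi(\theta)\exp\Big(-N\lambda\int_0^t\sum_{a\in\theta}k_a(v)\,dv\Big).$$

Integrate the mollified inequality along this path up to a finite horizon, remove the mollification, and let the horizon grow. As $0\le L\le|q|$, this gives

$$L(\pi)\le\int_0^\infty re^{-rt}\sum_ak_a(t)\,\hat c_a(q_t)\,dt.\tag{B.4}$$

**Part (i).** Fix $\Delta>0$, and put $\gamma=1-e^{-N\lambda\Delta}$ and $\beta=e^{-r\Delta}$. Turn a plan into a control by having all players use its $t$-th entry on $[t\Delta,(t+1)\Delta)$. On such an interval, the current loss of the arm in use is constant, while $\underline c$ falls by at most $\gamma$. A plan $\mathbf b$ therefore has normalized flow loss $(1-\beta)\ell(\mathbf b)$. By (B.4) and Lemma A.2,

$$L(\pi)\le[4+(N-1)\sigma]\,(1-\beta)\,\ell(\mathbf b)+(N-1)\gamma .$$

As $\Delta\downarrow0$, any control is a weak* limit of such plans. Their cumulative allocations converge locally uniformly, so their flow losses converge as well. Since $\gamma\to0$, inequality (1) follows.

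**Part (ii).** Let the $2N$ players use only risky arms that maximize $q_t[a]$. Such a control exists, because it solves a differential inclusion whose right-hand side is bounded and upper semicontinuous, with nonempty compact convex values (Aubin & Cellina, 1984). As $\max_aq[a]\ge|q|/n\ge\sigma|q|$, the control is myopically optimal and carries no penalty. By (B.4) for $2N$ players, $u_{2N}$ is at least its payoff. Its breakthrough time $\tau$ has density $f(t)=2N\lambda\max_aq_t[a]$.

The planner of $N$ players does not need the safe arm. Indeed, she can move each safe share to the risky arm that is most likely along her original belief path. This does not raise the current loss at the original $q_t$, and it weakly lowers $q_t$ state by state. By (3), it now suffices to show that $\mathrm Ee^{-r\tau}\ge\mathrm Ee^{-r\tau^*}$ for the breakthrough time $\tau^*$ of any $N$-player control.

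Let $\rho_v(\theta)$ be the hazard rate of that control at time $v$, and let $z_t:=\int_0^t\rho_v\,dv$. For all $v$ and $t$,

$$\mathrm E\big[\rho_v(\theta)\mathbf 1\{\tau>t\}\big]\le N\lambda\max_aq_t[a]=\tfrac12f(t).$$

Put $W:=1-e^{-r\tau}$ and $\psi_v(w):=we^{-rv/w}$. The function $\psi_v$ is increasing and vanishes at $0$, and $\int_0^\infty\psi_v'(w)\,dv=2w/r$. Multiply the last display by $re^{-rt}\psi_v'(1-e^{-rt})$ and integrate over $t$ and $v$:

$$\int_0^\infty\mathrm E[\rho_v\psi_v(W)]\,dv\le\frac r2\int_0^\infty\mathrm E[(1-W)\psi_v'(W)]\,dv=\mathrm E[W(1-W)].$$

Bounding the exponential function below by its tangent at $-rt/W$, we obtain

$$\begin{aligned}
1-\mathrm Ee^{-r\tau^*}=\mathrm E\int_0^\infty re^{-rt-z_t}dt
&\ge\mathrm E\int_0^\infty re^{-rt/W}\Big(1+\frac{rt}W-rt-z_t\Big)dt\\
&=\mathrm E[2W-W^2]-\int_0^\infty\mathrm E[\rho_v\psi_v(W)]\,dv\ \ge\ \mathrm EW .
\end{aligned}$$

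This proves the first inequality in (ii). The second follows from $u_N^*\le g$. ∎

### Proof of Proposition 7.1

Let $Q:=(2-\gamma)\big(1+\sum_i\sigma_i/(1-\sigma_i)\big)$. Take any assignment of arms $(a_i)$ to the players, and put $\rho(\theta):=r+\sum_i\lambda_{ia_i}(\theta)$. Sum Lemma A.3 over $i$, and add the identity $r\,\mathrm E(T-t)^+=\Pr(T>t,I=0)$. This gives

$$\mathrm E\big[\rho(\theta)(T-t)^+\big]\le Q\,\Pr(T>t)\quad\text{for all }t\ge0.\tag{B.5}$$

Run the planner's policy with the same $\theta$ but otherwise independent randomness, and continue it forever as though every trial had failed. Her choices are then independent of $(\theta,T)$. Decide each trial by two independent coins: it is *apt* with probability $\lambda_{ia}(\theta)/\lambda_i$, *lucky* with probability $\gamma$, and successful if it is both. Represent termination by additional apt events at rate $r/\gamma$, each of which is lucky with probability $\gamma$.

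Let $v_1<v_2<\cdots$ be the dates of all apt events. Given $\theta$, they have intensity $\rho_v(\theta)/\gamma$, where $\rho_v$ is a random function of the form in (B.5) that is independent of $(\theta,T)$. The planner's search ends at $T^*=v_G$. Here $G$ is geometric on $\{1,2,\dots\}$ with parameter $\gamma$, and independent of the dates.

For $c>0$ and an integer $k\ge1$, inequality (B.5) implies

$$ck^2\,\mathrm ET-\sum_{j\le k}\mathrm Ev_j\le\mathrm E\sum_{j\ge1}(ckT-v_j)^+=\frac1\gamma\int_0^\infty\mathrm E\big[\rho_v(\theta)(ckT-v)^+\big]dv\le\frac{Qc^2k^2}\gamma\,\mathrm ET .$$

Average over $k$ according to the law of $G$. We have $\mathrm EG^2=(2-\gamma)/\gamma^2$ and $\sum_j\Pr(G\ge j)\,\mathrm Ev_j=\mathrm ET^*/\gamma$. With $c=\gamma/(2Q)$, it follows that

$$\mathrm ET^*\ge\frac{2-\gamma}\gamma\Big(c-\frac{Qc^2}\gamma\Big)\mathrm ET=\frac{2-\gamma}{4Q}\,\mathrm ET .$$

Multiplying by $r$ gives the stated bound.

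For existence, describe a strategy by the probabilities it assigns to each finite sequence of choices along the history without a breakthrough, as functions of the corresponding turn dates. These functions form a convex set that is compact and metrizable in the product of the weak* topologies. In each state, the probability that a player's strategy would produce no success by a given date is continuous in that strategy. A player's loss is linear in his own strategy, and the others enter only through the product of their survival probabilities. By dominated convergence, it is jointly continuous. The fixed-point theorem of Glicksberg (1952) then yields an equilibrium. ∎
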